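\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\br}{\boldsymbol{r}}

\begin{document}
\title{A Counting Proof of the Lower Bound for Estimating the Number of Defective Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In group testing, an unknown set $I$ of defective items lies among $n$ items, and a {\it test} reveals whether a chosen set of items meets $I$.

We give a proof, a few lines long, that a non-adaptive randomized algorithm that estimates $|I|$ to within a factor $\alpha$ with probability at least $2/3$ needs at least
$$\frac{2}{3}\cdot\frac{\log n}{\log(\alpha+1)}-1$$
tests. The proof runs the algorithm on one fixed chain of nested sets, along which $s$ tests have at most $s+1$ different outcomes. The only fact it uses from probability is linearity of expectation.

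For constant $\alpha$ the bound is $\Omega(\log n)$. It implies the main theorem of Bshouty~\cite{Bshouty23} and recovers the tight bound of Bshouty, Cheung, Harcos, Hatami and Ostuni~\cite{BCHHO25}.
\end{abstract}

\section{Introduction}
Suppose that some of the $n$ items of a set $X$ are defective, and call the set of these items $I$. We may learn about $I$ only through {\it tests}: we choose $Q\subseteq X$ and are told whether $Q$ meets $I$. Dorfman~\cite{D43} proposed this model for screening pooled blood samples; see~\cite{DH00} for its later uses. An algorithm is {\it non-adaptive} if it chooses all its tests before it sees any answer.

The problem considered here is to estimate $|I|$ to within a factor $\alpha$, that is, to find an integer $D$ with $|I|\le D\le\alpha|I|$. For constant $\alpha>1$, a non-adaptive randomized algorithm can do this with $O(\log n)$ tests~\cite{Bshouty19}; see also~\cite{DM10a,DM10b}. Damaschke and Sheikh Muhammad~\cite{DM10a} proved a logarithmic lower bound for tests whose items are sampled independently, and conjectured that it holds for arbitrary tests. The bound $\Omega(\log n/\log\log n)$ was obtained by Ron and Tsur~\cite{RT16} and by Bshouty~\cite{Bshouty19}. The main theorem of~\cite{Bshouty23} raised it to
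\begin{equation}\label{old}
\Omega\left(\frac{\log n}{(480\tau)^{\tau+1}}\right),\qquad \tau=\log^*n,
\end{equation}
for every constant $\alpha$. The conjecture was then proved by Bshouty and Harcos~\cite{BH23} and, independently, by Cheung, Hatami and Ostuni. Their joint paper~\cite{BCHHO25} gives the bound $\Omega(\log n/\log\alpha)$ for $\alpha=1+\Omega(1)$ and extends it to threshold tests.

Our contribution is a much simpler proof of these lower bounds. It is self-contained and gives an explicit constant.

We compare the proofs in the next subsection, fix the model in Section~2, and prove the bound in Section~3.

\subsection{Old and New Techniques}

\subsubsection{Old Techniques:}
The earlier proofs for arbitrary tests choose the defective set at random and study the sizes of the tests. For a random set of $d$ defective items, a test much smaller than $n/d$ is probably negative and a test much larger than $n/d$ is probably positive. The work lies in controlling the exceptions.

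In~\cite{Bshouty19} the tests are grouped by size, and a union bound disposes of all groups but one. In~\cite{Bshouty23} this reduction is iterated, with a fresh random permutation of the items at each step. The proof in~\cite{BH23} applies Yao's principle to a random nested pair of sets, and rests on a product inequality for the partial sums of the test sizes and of their reciprocals.

The simplest proof that we know of is the one in~\cite{BCHHO25}. It takes $\beta=\lfloor\alpha\rfloor+1$ and compares two distributions on defective sets, whose sizes are the even and the odd powers of $\beta$. It bounds the total variation distance between the two resulting distributions of answers by a coupling. The probability that the coupling fails is estimated by summing hypergeometric tail bounds over small, middle and large scales. The same principle, that a test is useful at only a few scales, is expressed through entropy in~\cite{Bshouty26} for a related problem.

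\subsubsection{New Technique:}
We keep the sizes $1,\beta,\beta^2,\ldots$ of~\cite{BCHHO25}, but use a single fixed set of each size, and make all these sets nested. Then we count outputs. On arbitrary inputs, $s$ tests can have $2^s$ outcomes, so this count would give only $s=\Omega(\log\log n)$. On a chain, a positive test stays positive, and there are at most $s+1$ outcomes. Since no estimate is correct for two sets of the chain, the bound follows. The sizes of the tests never enter, and there is no hard distribution, coupling or tail bound.

Counting how often monotone answers change along a chain is an old idea. It underlies the mind-change technique for bounded queries to an NP oracle; see Beigel~\cite{Beigel91}. As noted above, nested pairs of defective sets appear in~\cite{BH23}. We are not aware of an earlier use of the count along a whole chain for this problem.

\section{Definitions and Notation}
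We write $[d]=\{1,\ldots,d\}$ and take $X=[n]$. Logarithms are to base $2$ unless a base is shown. A test $Q\subseteq X$ is {\it positive} on $I\subseteq X$ if $Q\cap I\ne\emptyset$, and {\it negative} otherwise.

A {\it deterministic non-adaptive algorithm} consists of a fixed list of tests and a function that maps their answers to an output. A {\it randomized non-adaptive algorithm} ${\cal A}$ draws a seed $\br$, independently of $I$, and runs a deterministic non-adaptive algorithm ${\cal A}_{\br}$. The seed contains all the coin tosses, including those used after the answers arrive. We place no limit on the running time.

For $\alpha\ge1$, a value $D$ is {\it correct} for $I$ if $|I|\le D\le\alpha|I|$. The algorithm ${\cal A}$ {\it $\alpha$-estimates} the number of defective items with probability at least $p$ if, for each $I\subseteq X$, the output of ${\cal A}_{\br}$ on $I$ is correct for $I$ with probability at least $p$.

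\section{The Lower Bound}

\subsection{Lower Bound for Randomized Algorithms}

\begin{theorem}\label{TH1}
Let $\alpha\ge1$. If a non-adaptive randomized algorithm makes at most $s$ tests and $\alpha$-estimates the number of defective items with probability at least $2/3$, then
$$s\ge\frac{2}{3}\cdot\frac{\log n}{\log(\alpha+1)}-1.$$
\end{theorem}
For constant $\alpha$ this is $\Omega(\log n)$, which implies~(\ref{old}).

We begin with the count of outputs.

\begin{lemma}\label{chain}
On sets $I_0\subseteq I_1\subseteq\cdots\subseteq I_m$, a deterministic non-adaptive algorithm with at most $s$ tests returns at most $s+1$ different values.
\end{lemma}
\begin{proof}
Let $P_j$ be the set of tests that are positive on $I_j$. A test that meets $I_j$ also meets $I_{j+1}$, so $P_0\subseteq P_1\subseteq\cdots\subseteq P_m$. These sets are nested and have sizes in $\{0,1,\ldots,s\}$, so at most $s+1$ of them are distinct. The output on $I_j$ is determined by $P_j$.\qed
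\end{proof}

Theorem~\ref{TH1} now follows by averaging.

\begin{proof}
Let $\beta=\lfloor\alpha\rfloor+1$, $m=\lfloor\log_\beta n\rfloor$, and $I_j=[\beta^j]$ for $j=0,\ldots,m$. Since $\beta>\alpha$, the intervals $[\beta^j,\alpha\beta^j]$ are pairwise disjoint, so no value is correct for two of the sets $I_j$.

Let ${\cal A}$ be the algorithm, and let $N(r)$ be the number of sets $I_j$ on which ${\cal A}_r$ is correct. By Lemma~\ref{chain}, $N(r)\le s+1$ for every seed $r$. Therefore
$$s+1\ge\E[N(\br)]=\sum_{j=0}^m\Pr[{\cal A}_{\br}\mbox{ is correct on }I_j]\ge\frac23(m+1).$$
Finally, $m+1>\log_\beta n\ge\log n/\log(\alpha+1)$.\qed
\end{proof}

Non-adaptivity is used in Lemma~\ref{chain}, where the tests are the same for all the sets $I_j$. An adaptive algorithm can tell these sets apart by binary search, with $\lceil\log(m+1)\rceil$ tests.

\subsection{Lower Bound for Monotone Tests}
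Theorem~1.2 of the arXiv version of~\cite{BCHHO25} gives the bound $\Omega(\log_\alpha(U/L))$ when $L\le|I|\le U$ is promised and a test reports whether $|Q\cap I|\ge\lambda$. Our argument covers this setting too. Call a function $f:2^X\to\{0,1\}$ a {\it monotone test} if $I\subseteq J$ implies $f(I)\le f(J)$, and call it positive on $I$ if $f(I)=1$. Threshold tests are monotone for every $\lambda$.

\begin{theorem}\label{TH2}
Let $\alpha\ge1$ and $0<p\le1$, and let $1\le L\le U\le n$ be integers. Suppose that a non-adaptive randomized algorithm makes monotone tests and is correct with probability at least $p$ on each $I$ with $L\le|I|\le U$. Then its expected number of tests is at least
$$p\cdot\frac{\log(U/L)}{\log(\alpha+1)}-1.$$
\end{theorem}
\begin{proof}
Lemma~\ref{chain} used only that a positive test stays positive, so it holds for monotone tests. Repeat the proof of Theorem~\ref{TH1} with $m=\lfloor\log_\beta(U/L)\rfloor$ and $I_j=[L\beta^j]$. If ${\cal A}_r$ makes $s(r)$ tests, then $N(r)\le s(r)+1$. Hence $\E[s(\br)]+1\ge\E[N(\br)]\ge p(m+1)$, and $m+1>\log(U/L)/\log(\alpha+1)$.\qed
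\end{proof}

\section{Conclusion}
The $\Omega(\log n)$ lower bound for non-adaptive estimation within a constant factor comes from monotonicity alone: along a chain of defective sets, each test adds at most one possible output. For this reason the bound holds for every kind of monotone test and for every constant success probability, even one below $1/2$. It holds even when the defective set is known to be one of $O(\log n)$ fixed initial segments of $[n]$.

\end{document}
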